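# Optimal rates for the mixing distribution in Poisson mixture models under weakly informative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson mixture is observed under right censoring. The mixing density lives on $[0,D]$ and is bounded ($r=1$) or bounded and Lipschitz ($r=2$). The censoring variable has a fixed distribution with unbounded support. It may depend on the latent intensity, their joint law being within a factor $1\pm\varepsilon$ of independence. It is shown that the worst-case width of the identified set has order either $\varepsilon$ or $(\log(1/\varepsilon))^{-r}$. An explicit condition on gaps in the censoring distribution decides which. In the logarithmic case the minimax mean integrated squared error is determined up to constants. Under exponential censoring, for instance, the rate of the independent case survives if and only if $\log(1/\varepsilon)\gtrsim\log n/\log\log n$. If all censoring values are recorded, this condition becomes $\varepsilon\lesssim(\log\log n/\log n)^r$.

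2020 *Mathematics Subject Classification.* Primary: 62G05. Secondary: 62N01, 41A10.

*Key words and phrases.* Poisson mixture; Informative censoring; Partial identification; Minimax risk; Incomplete polynomials.

## 1. Introduction

Let $\Lambda$ and $Y$ be nonnegative random variables with distributions $G$ and $H$. Given $(\Lambda,Y)$, let $X$ be Poisson with mean $\Lambda$, so that
$$p(x)=P(X=x)=\int e^{-\lambda}\frac{\lambda^x}{x!}\,dG(\lambda),\qquad x=0,1,\dots. \tag{1.1}$$
One observes $n$ independent copies of $Z=X\wedge Y$ and $\Delta=\mathbf 1_{[X\le Y]}$. Klaassen and Mnatsakanov [5] estimate $G$ from such data, with mean integrated squared error $O((\log\log n/\log n)^2)$, assuming that censoring is independent. We ask how far that assumption can be relaxed.

For $0\le\varepsilon\le1/2$, an *$\varepsilon$-model* is a law of $(\Lambda,Y)$ with marginals $G$ and $H$ of the form
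$$(1+v(\lambda,y))\,dG(\lambda)\,dH(y),\qquad |v|\le\varepsilon. \tag{1.2}$$
Throughout, $H$ is fixed, $S(x)=P(Y\ge x)$ is positive for all $x$, and $\ell=\log(1/\varepsilon)$. The distribution $G$ has a bounded ($r=1$) or bounded Lipschitz ($r=2$) density on $[0,D]$.

The answer depends on whether there is an integer $A\ge2$ with
$$P(Y<Ax\mid Y\ge x)\ge e^{-Ax},\qquad x=1,2,\dots. \tag{1.3}$$
The exponential, Poisson, Weibull, lognormal and Pareto distributions all satisfy (1.3).

Under (1.3) we construct an $\varepsilon$-model whose data have *exactly* the law of an independent censoring model, although the two mixing distributions are at a distance of order $\ell^{-r}$. If (1.3) fails, $G$ is identified to within $\varepsilon$. No intermediate order occurs (Theorem 5.1). Under a mild condition on the censoring hazards, we also find the intensity that separates logarithmic from linear sensitivity (Theorem 5.2). Theorem 6.1 gives the minimax rate under (1.3), allowing $Y$ to be recorded for part of the sample.

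That dependent censoring destroys identifiability goes back to [14] and [8]. Bounds under restricted dependence are given in [11], and likelihood ratio restrictions like (1.2) are familiar from causal inference [13]. Without censoring, optimal rates for Poisson mixing densities are studied by means of orthogonal polynomials in [3], [6] and [9]. Our rate for $\varepsilon=0$ is the one that this work leads one to expect, and we claim no novelty for it.

The instability of the moment problem under noise is also known [12], [1]. It does not settle our question, since informative censoring cannot produce arbitrary errors in the moments. Our main task is to find out which errors it can produce. For this we use the incomplete polynomials of Lorentz [7].

## 2. Stability of the Inverse Transformation

Let $\mathcal G_1$ consist of the distributions with a density $g\le C$ that vanishes outside $[0,D]$. Let $\mathcal G_2$ be the subclass for which $g$ is Lipschitz on $\mathbb R$ with constant $L$. On $[0,D]$ the densities in $\mathcal G_r$ are bounded by
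$$\bar g_1(\lambda)=C,\qquad \bar g_2(\lambda)=\min\{C,\,L\lambda,\,L(D-\lambda)\}.$$
We assume $\int_0^D\bar g_r>1$, as otherwise $\mathcal G_r$ has at most one member. The upper bounds of [5] concern $\mathcal G_2$, and the lower bound there concerns $\mathcal G_1$.

All models below have $G\in\mathcal G_r$. The constants in $\lesssim$ and $\asymp$ may depend on $C,D,L,H$ and on a fixed point or interval, but not on sample sizes or on $\varepsilon$. We write $\|\cdot\|$ for the supremum norm, taken over $[0,1]$ in the case of polynomials.

Put $T_G(x)=P(X\ge x)$. Since $G(1/(2C))\le1/2$ and $P(X\ge x)\le E\binom Xx$,
$$\frac{e^{-D}}{2\,(2C)^x\,x!}\le p(x)\le T_G(x)\le\frac{D^x}{x!}. \tag{2.1}$$
The last inequality holds for every distribution on $[0,D]$. For two such distributions and $x\ge1$, partial integration gives
$$T_{G'}(x)-T_G(x)=\frac{D^x}{(x-1)!}\int_0^1t^{x-1}e^{-Dt}(G-G')(Dt)\,dt. \tag{2.2}$$
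Thus tail probabilities play the role of moments. The following standard kind of stability estimate is proved in Appendix A.

**Lemma 2.1.** *Let $G,G'\in\mathcal G_r$, and let $G_*,G_*'$ be distributions on $[0,D]$ with $\|G_*-G\|\le\delta$ and $\|G_*'-G'\|\le\delta$. If*
$$|T_{G_*}(x)-T_{G_*'}(x)|\le2e^{-2N}D^x/x!,\qquad x=1,\dots,N,$$
*then $\|G-G'\|\lesssim N^{-r}+\delta$.*

## 3. Informatively Censored Data

Suppose that, besides $(Z_i,\Delta_i)$, $i\le n$, we observe $Y_1,\dots,Y_{n'}$, where $0\le n'\le n$. The setting of [5] is $n'=0$, $\varepsilon=0$. Define
$$\mathcal R(n,n',\varepsilon)=\inf_{\hat G}\ \sup\ E\int(\hat G-G)^2\,dG,$$
with the supremum over all $\varepsilon$-models. The estimator may depend on $H$ and $\varepsilon$.

Let $m_n$ be the largest integer $k\ge1$ with $k!\le nS(k)$, and let $m_n=1$ if there is none. Put
$$M=\max\{m_{n'},\ m_n\wedge\ell\}.$$
Assumption 4.1 of [5] requires $\sum_xp(x)/S(x)<\infty$. If it holds for some $G\in\mathcal G_r$, then (2.1) and Stirling's formula give $m_n\asymp\log n/\log\log n$ as $n\to\infty$. We do not need that assumption.

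Our first estimator starts from the Kaplan–Meier estimator
$$\hat T(x)=\prod_{k=0}^{x-1}\frac{R_k^+}{R_k},\qquad R_k=\#\{i:Z_i\ge k\},\quad R_k^+=R_k-\#\{i:Z_i=k,\ \Delta_i=1\},$$
with $0/0=0$. Take the largest $N\le n$ for which some $G'\in\mathcal G_r$ satisfies
$$|T_{G'}(x)-\hat T(x)|\le e^{-2N}D^x/x!,\qquad x=0,\dots,N, \tag{3.1}$$
and let $\hat G_n$ be such a $G'$. This choice depends on finitely many counts, so it is measurable. It uses neither $H$ nor $\varepsilon$ nor the recorded $Y_i$.

**Theorem 3.1.** *For every $H$ with unbounded support, uniformly over all $\varepsilon$-models,*
$$E\|\hat G_n-G\|^2\lesssim(m_n\wedge\ell)^{-2r}. \tag{3.2}$$
*Moreover, $\mathcal R(n,n',\varepsilon)\lesssim\varepsilon^2+M^{-2r}$.*

*Proof.* Let $N=\lfloor(m_n\wedge\ell)/3\rfloor$. As the loss is at most one, we may assume that $N$ is large. For $k<N$, the counts $R_k$ and $R_k^+$ are binomial. Their means are within a factor $1\pm\varepsilon$ of $nS(k)T_G(k)$ and $nS(k)T_G(k+1)$, respectively. By (2.1) and $nS(k)\ge(3N)!$, these means exceed $N^N$.

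By Chebyshev's inequality, all $2N$ counts have relative error at most $e^{-3N}$, except with probability at most $2Ne^{6N}N^{-N}\le e^{-N}$. Since $\varepsilon\le e^{-3N}$, outside this exceptional event
$$\hat T(x)/T_G(x)=1+O(Ne^{-3N}),\qquad x\le N.$$
Then $G$ satisfies (3.1) for this $N$. So does $\hat G_n$, because (3.1) becomes more restrictive as $N$ grows. Lemma 2.1 with $\delta=0$ gives (3.2).

Next let $N=\lfloor m_{n'}/3\rfloor$, again large. Let $G_*$ be the law of $\Lambda$ given $Y\ge N$, so that $\|G_*-G\|\le\varepsilon$. Put
$$\tilde T(x)=\frac{\#\{i\le n':Y_i\ge N,\ Z_i\ge x\}}{\#\{i\le n':Y_i\ge N\}},\qquad x\le N.$$
The numerator has mean $n'S(N)T_{G_*}(x)\ge N^N$. As before, $G_*$ satisfies (3.1), with $\tilde T$ for $\hat T$, with probability at least $1-e^{-N}$. Estimate $G$ by any member of $\mathcal G_r$ within distance $\varepsilon$ of a distribution on $[0,D]$ that satisfies these inequalities, and by an arbitrary member if there is none. By Lemma 2.1 the risk is $\lesssim\varepsilon^2+m_{n'}^{-2r}$. Use this estimator if $m_{n'}>m_n\wedge\ell$, and $\hat G_n$ otherwise. $\square$

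## 4. Construction of Indistinguishable Models

Let $G_0$ have density $g_0=\bar g_r/\int_0^D\bar g_r$. It satisfies the constraints of $\mathcal G_r$ with constants strictly smaller than $C$ and $L$, and $g_0(\lambda)\gtrsim\lambda(D-\lambda)$. Let $Q_0$ be the independent model with marginals $G_0$ and $H$, and write $T_0=T_{G_0}$.

We perturb $G_0$ by a localized and smoother version of the Chebyshev function (5.5) of [5]. Fix $I=[t_0-\rho,t_0+\rho]\subset(0,1)$. For $N\ge1$, let $d$ be the least even integer with $d\ge N+6$. Put $s=(t-t_0)/\rho$ and
$$\psi_N(t)=a\,d^{-r}(1-s^2)^{5/2}\cos(d\arccos s)\,\mathbf 1_I(t),\qquad G_N(\lambda)=G_0(\lambda)+e^\lambda\psi_N(\lambda/D).$$
Differentiation shows that $\psi_N'$ is Lipschitz and that $\|\psi_N^{(i)}\|\lesssim aN^{i-r}$ for $i\le2$. So we can fix $a>0$ such that, for all $N$,
$$G_N\in\mathcal G_r,\qquad |g_N-g_0|\le g_0/2.$$
By orthogonality of the Chebyshev polynomials, $\int t^k\psi_N\,dt=0$ for $k<N$. Hence (2.2) gives
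$$T_{G_N}(x)=T_0(x),\qquad x\le N. \tag{4.1}$$
Furthermore,
$$|G_N-G_0|(Dt_0)\gtrsim N^{-r},\qquad\int(G_N-G_0)^2\,dG_0\gtrsim N^{-2r}. \tag{4.2}$$

A perturbation of order $\varepsilon$ is easy to conceal.

**Lemma 4.1.** *Fix an integer $k$ with $\pi=P(Y<k)>0$. There is an $\varepsilon$-model with mixing distribution $G=G_0+\pi\varepsilon(G_k-G_0)$ under which $(Z,\Delta,Y)$ has the same law as under $Q_0$.*

*Proof.* Given $Y=y$, let $\Lambda$ have law $G_0+\varepsilon(G_k-G_0)$ if $y<k$, and law $G_0$ otherwise. Both conditional densities differ from $g$ by at most $\varepsilon g_0/2\le\varepsilon g$. For $y<k$, the conditional law of $(Z,\Delta)$ involves only tail probabilities at $x\le k$, so (4.1) applies. $\square$

To conceal all of $G_N-G_0$, note that $P(Z\ge x)/S(x)$ is a tail probability under the law of $\Lambda$ *given $Y\ge x$*. Different moments are therefore read from different mixing distributions. We shall correct each of these distributions only in the moments that are read from it.

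Let $0\le y_0<z_0\le y_1<z_1\le\cdots$ be integers such that $Y\in\bigcup_j[y_j,z_j)$ almost surely and
$$h_j=P(Y<z_j\mid Y\ge y_j)>0.$$
For $j\ge1$, let $E_j$ be a linear space of real polynomials of degree less than $z_j$ that contains $t^k$ for $y_{j-1}\le k<z_j$. Write $P^{[j]}$ for the polynomial $P$ with its terms of degree less than $y_{j-1}$ removed.

**Lemma 4.2.** *Suppose that, for some $b\in(0,1)$ and $\sigma>0$ and for all large $j$,*
$$\max_{[0,b]}|P^{[j]}|\le e^{-\sigma z_j}(h_{j-1}\wedge h_j)\,\|P\|,\qquad P\in E_j. \tag{4.3}$$
*Let $I\subset(0,b]$. Then there is a constant $B$ such that, for $0<\varepsilon\le1/2$ and $N\ge B\ell$, some $\varepsilon$-model with marginals $G_N$ and $H$ gives $(Z,\Delta)$ the same law as $Q_0$.*

*If each $E_j$ contains all polynomials of degree less than $z_j$, this model also satisfies*
$$P(X\ge x\mid Y)=T_0(x),\qquad x\le N. \tag{4.4}$$

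*Proof.* Since $\ell\ge\log2$, taking $B$ large ensures that $N\ge z_0$ and that (4.3) holds whenever $z_j>N$. Let $\omega(t)=t^2(1-t)^2$. Put $V_0=0$, and for $j\ge1$ let $V_j$ be the unique element of $E_j$ with
$$\int_0^1PV_j\,\omega\,dt=\int_0^1P^{[j]}\psi_N\,dt,\qquad P\in E_j. \tag{4.5}$$
Note that $V_j=0$ if $z_j\le N$. On $[0,D]$ define
$$U_j(\lambda)=-e^\lambda(\omega V_j)(\lambda/D),\qquad F_j=G_N+U_j.$$

We first bound $U_j$ for $z_j>N$. Markov's inequality gives $\|V_j'\|\le2z_j^2\|V_j\|$. So $|V_j|\ge\|V_j\|/2$ on an interval of length $1/(4z_j^2)$. By (4.5) with $P=V_j$ and by (4.3),
$$z_j^{-6}\|V_j\|^2\lesssim\int_0^1V_j^2\,\omega\,dt\lesssim e^{-\sigma z_j}(h_{j-1}\wedge h_j)\|V_j\|.$$
Using Markov's inequality again, we obtain
$$|U_j'(\lambda)|\lesssim\lambda(D-\lambda)\,z_j^8e^{-\sigma z_j}(h_{j-1}\wedge h_j).$$
As $z_j>B\ell$ and $g_N\gtrsim\lambda(D-\lambda)$, a sufficiently large $B$ yields
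$$|U_j'|\le\tfrac12\varepsilon\,(h_{j-1}\wedge h_j)\,g_N,\qquad j\ge1. \tag{4.6}$$

Now let $Y$ have law $H$. Given $Y=y\in[y_j,z_j)$, let $\Lambda$ have distribution function
$$K_j=\frac{F_j-(1-h_j)F_{j+1}}{h_j}=G_N+\frac{U_j-(1-h_j)U_{j+1}}{h_j}.$$
Each $U_j$ vanishes at $0$ and $D$. By (4.6), $K_j$ is therefore a distribution function, and its density is within a factor $1\pm\varepsilon$ of $g_N$. Since $S(y_{i+1})=(1-h_i)S(y_i)$, we have the telescoping sum
$$\sum_{i\ge j}S(y_i)h_iK_i=\sum_{i\ge j}\{S(y_i)F_i-S(y_{i+1})F_{i+1}\}=S(y_j)F_j.$$
So $F_j$ is the law of $\Lambda$ given $Y\ge y_j$. In particular, $\Lambda$ has law $F_0=G_N$, and we have an $\varepsilon$-model.

It remains to compare the observations. For $j\ge1$, (4.5) shows that $\psi_N-\omega V_j$ is orthogonal to $t^k$ for $y_{j-1}\le k<z_j$. By (2.2),
$$T_{F_j}(x)=T_0(x),\qquad y_{j-1}<x\le z_j. \tag{4.7}$$
For $j=0$ this equality holds for all $x\le z_0$, by (4.1). As $K_j$ is an affine combination of $F_j$ and $F_{j+1}$, it follows that
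$$T_{K_j}(x)=T_0(x),\qquad y_j<x\le z_j. \tag{4.8}$$
By (4.8), the measure
$$P(Z\in dy,\ \Delta=0)=P(X\ge\lfloor y\rfloor+1\mid Y=y)\,dH(y)$$
is the same as under $Q_0$.

Let $x$ be an integer with $y_j<x\le y_{j+1}$. The law of $\Lambda$ given $Y\ge x$ is a mixture of $K_j$ and $F_{j+1}$, and it equals $F_{j+1}$ if $x\ge z_j$. By (4.7) and (4.8), $P(Z\ge x)=S(x)T_0(x)$. For $x\le y_0$ the same follows from (4.1). Finally,
$$P(Z=x,\Delta=1)=P(Z\ge x)-P(Z\ge x+1)-P(x\le Z<x+1,\ \Delta=0),$$
so the two laws of $(Z,\Delta)$ coincide.

If $E_j$ contains all polynomials of degree less than $z_j$ and $z_j>N$, then (4.5) gives $\int t^kV_j\,\omega\,dt=0$ for $k<N$. Hence every $F_j$, and with it every $K_j$, has tail probabilities $T_0(x)$ for $x\le N$. This is (4.4). $\square$

**Corollary 4.3.** *Under (1.3) there is a $b\in(0,1)$ for which both conclusions of Lemma 4.2 hold.*

*Proof.* Take $y_0=0$ and $z_j=y_{j+1}=A^{j+1}$, and let $E_j$ consist of all polynomials of degree less than $z_j$. By (1.3), $h_0>0$ and $h_{j-1}\wedge h_j\ge e^{-z_j}$ for $j\ge2$. Put $b=e^{-4A^2}$. For large $j$, the coefficient bound (B.1) of Appendix B gives
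$$\max_{[0,b]}|P^{[j]}|\le z_j6^{z_j}b^{z_j/A^2}\|P\|\le e^{-2z_j}\|P\|.$$
Thus (4.3) holds with $\sigma=1$. $\square$

No test can distinguish this model from $Q_0$ on the basis of $(Z_i,\Delta_i)$. Every estimator based on these data that is consistent under independent censoring converges to $G_0$, while the truth is $G_N$.

## 5. Size of the Identified Set

Let $w(\varepsilon,\lambda)$ be the supremum of $|G(\lambda)-G'(\lambda)|$ over all pairs of $\varepsilon$-models with censoring distribution $H$ and the same law of $(Z,\Delta)$. Put $w(\varepsilon)=\sup_\lambda w(\varepsilon,\lambda)$.

Across a long gap in the censoring distribution, many moments are read from one and the same mixing distribution. This rules out examples like that of Section 4.

**Lemma 5.1.** *Let $0\le\theta<1$. Suppose there are integers $1\le x_j<u_j$ with $u_j\to\infty$ and $\limsup x_j/u_j\le\theta$, such that $\eta_j=P(Y<u_j\mid Y\ge x_j)$ satisfies $\eta_j^{1/u_j}\to0$. If two $\varepsilon$-models have the same values $P(Z\ge x)$, $x=1,2,\dots$, then*
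$$|G(\lambda)-G'(\lambda)|\le\varepsilon,\qquad\lambda\ge\theta^2D.$$

*Proof.* Let $F_j$ and $F_j'$ now denote the laws of $\Lambda$ given $Y\ge x_j$ in the two models. For $x_j\le x\le u_j$,
$$T_{F_j}(x)-\frac{P(Z\ge x)}{S(x_j)}=P(X\ge x,\ Y<x\mid Y\ge x_j)\in[0,\ \eta_jD^x/x!],$$
and likewise for $F_j'$. By (2.2), the function $f_j(t)=e^{-Dt}(F_j-F_j')(Dt)$ satisfies
$$\Big|\int_0^1t^kf_j\,dt\Big|\le\eta_j,\qquad x_j\le k<u_j. \tag{5.1}$$
The $f_j$ are uniformly Lipschitz and bounded by one. Passing to a subsequence, we may assume that they converge uniformly to some $f$.

Suppose $f(t_1)\ne0$ for some $t_1\in(\theta^2,1)$. Without loss of generality, $f_j\ge\delta>0$ on a neighbourhood $J$ of $t_1$ for large $j$. Choose $\vartheta\in(\theta,\sqrt{t_1})$. By the approximation theorem in Appendix B, there is a polynomial $P=\sum_{\vartheta d\le k\le d}c_kt^k$ with $P(t_1)>1$ and $|P|\le1/2$ on $[0,1]\setminus J$.

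Let $i$ be the largest even integer with $id<u_j$. For large $j$, all exponents occurring in $P^i$ lie in $[x_j,u_j)$. So (5.1) gives
$$\Big|\int_0^1P^if_j\,dt\Big|\le\eta_j\Big(\sum_k|c_k|\Big)^i\to0.$$
But this integral is at least $\delta\,\mathrm{Leb}\{t\in[0,1]:P(t)>1\}-2^{-i}$, a contradiction.

Thus $f=0$ on $[\theta^2,1]$. By (1.2), $|F_j-G|\le\varepsilon\min(G,1-G)\le\varepsilon/2$, and similarly $|F_j'-G'|\le\varepsilon/2$. Let $j\to\infty$. $\square$

**Theorem 5.1.** *Let $H$ have unbounded support. For $0<\varepsilon\le1/2$,*
$$w(\varepsilon)\asymp\begin{cases}(\log(1/\varepsilon))^{-r},&\text{if (1.3) holds for some }A,\\ \varepsilon,&\text{otherwise.}\end{cases}$$

*Proof.* In every $\varepsilon$-model, $P(Z\ge x)/S(x)$ is within a factor $1\pm\varepsilon$ of $T_G(x)$. Two models with the same law of $Z$ therefore satisfy $|T_G(x)-T_{G'}(x)|\le2\varepsilon D^x/x!$. Lemma 2.1 with $N=\lfloor\ell/2\rfloor$ gives $w(\varepsilon)\lesssim\ell^{-r}$, the case $\ell<2$ being trivial. Together with Lemma 4.1 for $t_0=\lambda/D$, this shows that for every $H$
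$$\varepsilon\lesssim w(\varepsilon,\lambda)\le w(\varepsilon)\lesssim\ell^{-r},\qquad0<\lambda<D. \tag{5.2}$$

Under (1.3), Corollary 4.3 with $N=\lceil B\ell\rceil$ and (4.2) give $w(\varepsilon)\gtrsim\ell^{-r}$.

Otherwise, for each $j\ge2$ choose an $x_j$ at which (1.3) fails with $A=j^2$, and put $u_j=jx_j$. Then $\eta_j\le e^{-ju_j}$, and Lemma 5.1 with $\theta=0$ gives $w(\varepsilon)\le\varepsilon$. $\square$

For a single $H$, both orders can occur at different intensities.

**Theorem 5.2.** *Let $y_0<y_1<\cdots$ be the support points of $\lfloor Y\rfloor$. Assume that the hazards $h_j=P(\lfloor Y\rfloor=y_j\mid Y\ge y_j)$ satisfy $h_j^{1/y_j}\to1$, and put $\theta=\liminf y_j/y_{j+1}$. For fixed $\lambda\in(0,D)$ and $0<\varepsilon\le1/2$,*
$$w(\varepsilon,\lambda)\asymp\begin{cases}(\log(1/\varepsilon))^{-r},&\lambda<\theta^2D,\\ \varepsilon,&\lambda\ge\theta^2D.\end{cases}$$

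*Proof.* In view of (5.2), one inequality is needed in each case.

If $\lambda\ge\theta^2D$, then $\theta<1$. Apply Lemma 5.1 with $x_j=y_j+1$ and $u_j=y_{j+1}$, along a subsequence on which $y_j/y_{j+1}\to\theta$. Here $\eta_j=0$.

If $\lambda<\theta^2D$, choose $b$ and $\vartheta>0$ with $\lambda/D<b<\vartheta^2<\theta^2$. In Lemma 4.2 take $z_j=y_j+1$, and let $E_j$ be the span of $t^k$, $y_{j-1}\le k<z_j$, so that $P^{[j]}=P$. For large $j$ we have $y_{j-1}\ge\vartheta z_j$. By (B.2), there is a $\sigma>0$ with
$$\max_{[0,b]}|P|\le e^{-2\sigma z_j}\|P\|,\qquad P\in E_j.$$
Since $h_{j-1}\wedge h_j\ge e^{-\sigma z_j}$ for large $j$, (4.3) holds. Take $t_0=\lambda/D$ and $N=\lceil B\ell\rceil$, and use (4.2). $\square$

Under exponential censoring, $\theta=1$ and the sensitivity is logarithmic at every $\lambda\in(0,D)$. For two further examples, let $P(W=j)=2^{-j}$, $j\ge1$. If $Y=2^W$, the sensitivity is logarithmic below $D/4$ and linear from $D/4$ on. If $Y=W!$, it is linear throughout.

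## 6. Lower Bound to the Minimax Risk

Consider two $\varepsilon$-models with mixing distributions $G_0$ and $G$, and let $\tau$ be the total variation distance between the two laws of the data. The two-point argument leading to (5.4) of [5] gives
$$\mathcal R(n,n',\varepsilon)\ge\frac{1-\tau}4\int(G-G_0)^2\,(g\wedge g_0)\,d\lambda. \tag{6.1}$$
Indeed, the two losses of any estimate add up to at least half of this integral. The model of Lemma 4.1 has $\tau=0$, so $\mathcal R\gtrsim\varepsilon^2$ for every $H$.

Next, take any model that satisfies (4.4). Its law of $(Z,\Delta,Y)$ agrees with that under $Q_0$ on $\{Z<N\}$. For $\nu$ such observations and $N>m_\nu$, the total variation distance is therefore at most
$$\nu S(N)\frac{D^N}{N!}\le(m_\nu+1)!\,\frac{D^N}{N!}. \tag{6.2}$$
Since $\lfloor N/2\rfloor!\,D^N/N!\to0$, there is a constant $B'$ such that (6.2) is at most $1/2$ whenever $N\ge B'm_\nu$. We distinguish two cases.

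If $M=m_n$, take the independent model with mixing distribution $G_N$, where $N=\lceil B'M\rceil$. It satisfies (4.4), so $\tau\le1/2$ even if all the $Y_i$ are recorded.

If $M<m_n$, then $M\ge\ell$ and $M\ge m_{n'}$. Assume (1.3), and take the model of Corollary 4.3 with $N=\lceil(B\vee B')M\rceil$. The $n-n'$ observations without a recorded $Y_i$ have exactly the same law as under $Q_0$. Applying (6.2) with $\nu=n'$ to the others gives $\tau\le1/2$.

In both cases (6.1) and (4.2) yield $\mathcal R\gtrsim M^{-2r}$. With Theorem 3.1, this determines the rate under (1.3). If $n'=n$, only the first case occurs and (1.3) is not needed.

Finally, suppose that (1.3) fails for every $A$, and fix $\varepsilon,\delta>0$. The densities of the $\varepsilon$-models form a bounded closed convex subset of $L^2(d\lambda\,dH)$, which is weakly compact. On this set each $P(Z\ge x)$ is weakly continuous, and so is $G$ in the supremum norm. Lemma 5.1 applies with $\theta=0$. By compactness, there is a $k$ such that $\|G-G'\|\le\varepsilon+\delta$ for any two models whose values $P(Z\ge x)$, $x\le k$, differ by at most $1/k$. Fitting a model to the empirical values within $1/(2k)$, and then letting $\delta\downarrow0$, shows that
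$$\limsup_{n\to\infty}\mathcal R(n,0,\varepsilon)\le\varepsilon^2.$$
This is of smaller order than $\ell^{-2r}$ as $\varepsilon\to0$. We have proved the following result.

**Theorem 6.1.** *Let $r\in\{1,2\}$ and let $H$ have unbounded support. The minimax risk over the $\varepsilon$-models with $G\in\mathcal G_r$ satisfies*
$$\mathcal R(n,n',\varepsilon)\asymp\varepsilon^2+\Big(\max\big\{m_{n'},\ m_n\wedge\log(1/\varepsilon)\big\}\Big)^{-2r}, \tag{6.3}$$
*uniformly in $n\ge1$, $0\le n'\le n$ and $0\le\varepsilon\le1/2$, if and only if (1.3) holds for some $A$. For $n'=n$, relation (6.3) holds for every such $H$.*

Suppose that (1.3) holds and that $m_n\asymp\log n/\log\log n$, as under exponential censoring. With the data of [5], the optimal rate of the independent case is retained exactly when
$$\varepsilon_n\le n^{-c/\log\log n}$$
for some $c>0$ and all large $n$. If $Y$ is recorded for $\lceil n^\gamma\rceil$ subjects, where $0<\gamma\le1$ is fixed, the exact condition is $\varepsilon_n\lesssim(\log\log n/\log n)^r$. For example, with $\varepsilon_n=(\log n)^{-2}$ the minimax risk has order $(\log\log n)^{-2r}$ without these records and $(\log\log n/\log n)^{2r}$ with them.

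The gains from gaps and from recording $Y$ rely on censoring depending on $X$ only through $\Lambda$.

**Theorem 6.2.** *Let $H$ have unbounded support. Replace the $\varepsilon$-models by all laws $(1+v(x,y))\,p(x)\,dH(y)$ of $(X,Y)$ with marginals $p$ and $H$, where $|v|\le\varepsilon\le1/2$ and $G\in\mathcal G_r$. Then the minimax risk has order $(m_n\wedge\ell)^{-2r}$, whatever the value of $n'$.*

*Proof.* The proof of (3.2) used only this weaker restriction, which gives the upper bound. The independent models above give the lower bound $m_n^{-2r}$.

For the lower bound $\ell^{-2r}$, fix $k$ with $P(Y<k)>0$, and take $I\subset(0,1/2]$ and $N\ge k$. Put $\beta(x)=T_0(x)-T_{G_N}(x)$. It vanishes for $x\le N$, and (2.2) gives $|\beta(x)|\lesssim(D/2)^x/(x-1)!$. Prescribe
$$P(X\ge x\mid Y=y)=T_{G_N}(x)+\chi(x,y)\beta(x),$$
where
$$\chi(x,y)=\begin{cases}\mathbf 1_{[y\ge x-1]},&y\ge k,\\ -S(k\vee(x-1))/P(Y<k),&y<k.\end{cases}$$
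The function $\chi$ is bounded, and $\int\chi(x,y)\,dH(y)=0$.

Since $g_N\gtrsim\lambda(D-\lambda)$, the mixture generated by $G_N$ has $p(x)\gtrsim(x+1)^{-2}D^x/x!$. The conditional probability of $\{X=x\}$ thus equals $p(x)$ for $x<N$, and equals $p(x)\{1+O(x^32^{-x})\}$ for $x\ge N$. For $N$ a sufficiently large multiple of $\ell$, this defines an admissible law with mixing distribution $G_N$.

For $x\le\lfloor y\rfloor+1$, the conditional tail probability equals $T_0(x)$. Hence $(Z,\Delta,Y)$ has the same law as under $Q_0$. Apply (6.1) and (4.2). $\square$

## Appendix A. Proof of Lemma 2.1

Put $f(t)=e^{-Dt}(G-G')(Dt)$, and define $f_*$ likewise from $G_*$ and $G_*'$. Then $f$ vanishes outside $[0,1]$, $\|f^{(r)}\|\lesssim1$ and $\|f-f_*\|\le2\delta$. By (2.2), $|\int_0^1t^kf_*\,dt|\le2e^{-2N}$ for $k<N$.

Write $t=\sin^2(\phi/2)$, $0\le\phi\le\pi$, and fix $t_1=\sin^2(\phi_1/2)$. Using the Jackson kernel, define
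$$J(u)=\Big(\frac{\sin(\lceil N/2\rceil u/2)}{\sin(u/2)}\Big)^4,\qquad K(t)=J(\phi-\phi_1)+J(\phi+\phi_1).$$
Then $K$ is a polynomial of degree less than $N$ and is nonnegative on $[0,1]$. We have $J(u)\gtrsim N^4$ for $|u|\le1/N$, and $J(u)\lesssim N^4\wedge u^{-4}$ for $|u|\le\pi$. With $s=\sin\phi_1+1/N$, it follows that
$$\int_0^1K\,dt=\frac12\int_{-\pi}^\pi J(u)\,|\sin(\phi_1+u)|\,du\gtrsim N^3s,$$
$$\int_0^1|t-t_1|K\,dt\le\int_{-\pi}^\pi J(u)\,|u|\,(\sin\phi_1+|u|)\,du\lesssim N^2s.$$
So $\bar K=K/\int_0^1K$ satisfies $\|\bar K\|\lesssim N^2$ and $\int_0^1|t-t_1|\bar K\,dt\lesssim1/N$. By (B.1),
$$\Big|\int_0^1\bar Kf_*\,dt\Big|\lesssim N^36^Ne^{-2N}\lesssim N^{-2}.$$
Comparing $f(t_1)$ with $\int_0^1\bar Kf\,dt$ and taking the supremum over $t_1$, we obtain
$$\|f\|\lesssim\|f'\|/N+\delta+N^{-2}.$$
This settles $r=1$. For $r=2$, Landau's inequality $\|f'\|^2\le2\|f\|\,\|f''\|$ gives $\|f\|\lesssim\|f\|^{1/2}/N+\delta+N^{-2}$. Hence $\|f\|\lesssim N^{-2}+\delta$. $\square$

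## Appendix B. Incomplete Polynomials

We have used three classical facts.

First, let $P=\sum_kc_kt^k$ have degree at most $d$. The unit disc lies inside the ellipse $|z|+|z-1|\le3$. There Bernstein's inequality gives $|P|\le(3+\sqrt8)^d\|P\|$, so Cauchy's estimate yields
$$|c_k|\le6^d\|P\|. \tag{B.1}$$

Second, let $0<\vartheta<1$. If $P=\sum_{\vartheta d\le k\le d}c_kt^k$, then
$$|P(t)|\le\|P\|\exp\Big(-d\int_t^{\vartheta^2}\sqrt{\frac{\vartheta^2-s}{1-s}}\ \frac{ds}s\Big),\qquad0<t<\vartheta^2. \tag{B.2}$$
Bounds of this kind are due to Lorentz [7] and to Kemperman and Lorentz [4]. To verify this form, let $\Gamma_\infty$ and $\Gamma_0$ be the Green functions of the complement of $[\vartheta^2,1]$ in the Riemann sphere, with poles at $\infty$ and $0$. The function $\log|P|-d\,\Gamma_\infty+\vartheta d\,\Gamma_0$ extends subharmonically across both poles, so it is at most $\log\|P\|$. For $0<t<\vartheta^2$,
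$$\Gamma_\infty(t)=\int_t^{\vartheta^2}\frac{ds}{\sqrt{(\vartheta^2-s)(1-s)}},\qquad\Gamma_0(t)=\int_t^{\vartheta^2}\frac{\vartheta\,ds}{s\sqrt{(\vartheta^2-s)(1-s)}},$$
and (B.2) follows.

Third, Saff and Varga [10] and von Golitschek [2] proved the following approximation theorem. For $0<\vartheta<1$, every continuous function on $[0,1]$ that vanishes on $[0,\vartheta^2]$ is a uniform limit on $[0,1]$ of polynomials of the form $\sum_{\vartheta d\le k\le d}c_kt^k$.

## References

1. D. Gerth, B. Hofmann, C. Hofmann, S. Kindermann, The Hausdorff moment problem in the light of ill-posedness of type I. arXiv:2104.06029, 2021.
2. M. von Golitschek, Approximation by incomplete polynomials. *J. Approx. Theory* **28** (1980), 155–160.
3. N. W. Hengartner, Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** (1997), 917–928.
4. J. H. B. Kemperman, G. G. Lorentz, Bounds for polynomials with applications. *Indag. Math.* **41** (1979), 13–26.
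5. C. A. J. Klaassen, R. M. Mnatsakanov, Optimal rate estimation of the mixing distribution in Poisson mixture models via Laplace inversion. *Trans. A. Razmadze Math. Inst.* **174** (2020), no. 2, 175–188.
6. W.-L. Loh, C.-H. Zhang, Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** (1996), 561–578.
7. G. G. Lorentz, Approximation by incomplete polynomials (problems and results). In: *Padé and Rational Approximation*, pp. 289–302. Academic Press, New York, 1977.
8. A. V. Peterson, Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Nat. Acad. Sci. U.S.A.* **73** (1976), 11–13.
9. F. Roueff, T. Rydén, Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** (2005), 2066–2108.
10. E. B. Saff, R. S. Varga, Uniform approximation by incomplete polynomials. *Internat. J. Math. Math. Sci.* **1** (1978), 407–420.
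11. E. V. Slud, L. V. Rubinstein, Dependent competing risks and summary survival curves. *Biometrika* **70** (1983), 643–649.
12. G. Talenti, Recovering a function from a finite number of moments. *Inverse Problems* **3** (1987), 501–517.
13. Z. Tan, A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.* **101** (2006), 1619–1637.
14. A. Tsiatis, A nonidentifiability aspect of the problem of competing risks. *Proc. Nat. Acad. Sci. U.S.A.* **72** (1975), 20–22.
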